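# A SHARP MINIMAX INEQUALITY FOR FUNCTIONS THAT ARE UPWARD AT ONE SCALE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-function minimax theorem of Cheng and Lin assumes an upward condition for every $\epsilon>0$. We assume it for one $\epsilon$ only. If the minimizing set is also compact and the upper function is lower semicontinuous on it, the minimax inequality still holds up to $2\epsilon$. The same bound holds for an arbitrary minimizing set when the upper function is quasiconcave on a compact convex subset of a locally convex space. An example with a three-point minimizing set shows that the constant $2$ is best possible in both cases. A second example shows that no bound survives if the non-strict half of the upward condition is relaxed by any positive amount.

*Mathematics Subject Classification*: Primary 49K35; Secondary 52A35, 05C20.
*Key words and phrases*: Minimax inequality, two functions, upward function, best constant, tournament.

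Consider a nonempty compact space $X$, a nonempty set $Y$, and real functions $f\le g$ on $X\times Y$ which are upper semicontinuous (usc) in the first variable. These assumptions remain in force throughout. Two-function minimax theorems give conditions under which the *gap*

$$\Gamma(f,g)=\inf_{y\in Y}\sup_{x\in X}f(x,y)-\sup_{x\in X}\inf_{y\in Y}g(x,y)$$

is at most $0$. We write $a\vee b=\max\{a,b\}$ and $a\wedge b=\min\{a,b\}$. For $r\in\mathbb R$, $y\in Y$ and finite $A\subset Y$, put

$$X^r(y)=\{x\in X:g(x,y)\ge r\},\qquad X^r(A)=\bigcap_{y\in A}X^r(y),\qquad X^r(\emptyset)=X.$$

Lin and Quan proved the following theorem, in which each convexity condition involves both functions.

**Theorem A** [11]. *We have $\Gamma(f,g)\le0$ if, for some $s,t\in(0,1)$,*

(A1) *each pair $x_1,x_2\in X$ admits an $x_0\in X$ such that, on $Y$,*
$$f(x_0,\cdot)\ge s\,[f(x_1,\cdot)\vee g(x_2,\cdot)]+(1-s)[f(x_1,\cdot)\wedge g(x_2,\cdot)];$$

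(A2) *each pair $y_1,y_2\in Y$ admits a $y_0\in Y$ such that, on $X$,*
$$g(\cdot,y_0)\le t\,[f(\cdot,y_1)\vee g(\cdot,y_2)]+(1-t)[f(\cdot,y_1)\wedge g(\cdot,y_2)].$$

Answering a question of Forgó and Joó [5], Cheng and Lin found a common extension of Theorem A and Simons's upward-downward theorem [12]. It uses two conditions.

**(i)** For $x_1,x_2\in X$ and finite $A\subset Y$, there is $x_0\in X$ such that $f(x_0,y)\ge f(x_1,y)\wedge g(x_2,y)$ for $y\in A$, with strict inequality whenever $f(x_1,y)\ne g(x_2,y)$.

**(ii$_\epsilon$)** There is $\delta>0$ such that each pair $y_1,y_2\in Y$ admits a $y_0\in Y$ with

$$g(x,y_0)\le f(x,y_1)\vee g(x,y_2)\quad\text{for all }x\in X,\tag{1}$$

$$g(x,y_0)\le [f(x,y_1)\vee g(x,y_2)]-\delta\quad\text{whenever }|f(x,y_1)-g(x,y_2)|\ge\epsilon.\tag{2}$$

**Theorem B** [4]. *If* (i) *holds, and* (ii$_\epsilon$) *holds for every $\epsilon>0$, then $\Gamma(f,g)\le0$.*

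Related theorems use connectedness, local versions of the upward condition, or weaker forms of compactness; see [2, 7, 10, 13, 14]. They too conclude that there is no gap.

We ask how much of Theorem B remains when (ii$_\epsilon$) is known for a single $\epsilon$, so that differences smaller than $\epsilon$ need not be improved at all. The proof in [4] is an induction on the number of level sets, and with a fixed $\epsilon$ it incurs a loss at every step. We know of no earlier bound that is independent of this number. Under either of two standard assumptions there is such a bound, and we determine it exactly.

**Theorem 1.** *Suppose that* (ii$_\epsilon$) *holds for one $\epsilon>0$, and that either*

(a) *condition* (i) *holds, $Y$ is a compact space (for instance, a finite set), and $g(x,\cdot)$ is lower semicontinuous for each $x\in X$; or*

(b) *$X$ is a compact convex subset of a Hausdorff locally convex space, and $g(\cdot,y)$ is quasiconcave for each $y\in Y$.*

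*Then $\Gamma(f,g)\le\Gamma(g,g)\le2\epsilon$.*

**Theorem 2.** *Let $\epsilon>0$.*

1) *For every $L<2\epsilon$ there is a continuous function $f=g$, with $\operatorname{Card}Y=3$, which satisfies* (a), (b), (A1) *and* (ii$_\epsilon$) *and has $\Gamma(f,f)>L$.*

2) *For every $\theta>0$ and every real $L$ there is a continuous function $f=g$ with $\Gamma(f,f)>L$ which satisfies* (a), (b) *and* (A1), *and which satisfies* (ii$_\epsilon$) *once $\theta$ is added to the right side of* (1).

For condition (i) with an arbitrary set $Y$ we obtain only the following weaker estimate. It still yields Theorem B as $\epsilon\to0$.

**Theorem 3.** *If* (i) *and* (ii$_\epsilon$) *hold, then for every nonempty finite $E\subset Y$,*
$$\inf_{y\in Y}\sup_{x\in X}g(x,y)\le\sup_{x\in X}\min_{y\in E}g(x,y)+\epsilon\lceil\log_2\operatorname{Card}E\rceil .$$

The proof of Theorem 1 has two parts. First we find finitely many classes in $Y$ such that the point $y_0$ of (ii$_\epsilon$) always lies in the class of $y_1$ or in that of $y_2$. In case (a) this is done by Propositions 1–3, and in case (b) a separation argument gives a limiting version. Then the Lemma below treats such classes by a counting argument, whose idea comes from the theorem of Afek, Gafni and Linial on pairs of tournaments [1].

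With $\epsilon,\delta$ as in (ii$_\epsilon$), put
$$M(a,b)=\min\big\{a\vee b,\ \max\{(a\vee b)-\delta,\ (a\wedge b)+\epsilon\}\big\}.$$
This function is continuous and nondecreasing in both variables. It lies between $a\wedge b$ and $a\vee b$, and $M(a+c,b+c)=M(a,b)+c$.

A *cell* is a finite intersection of sets $X^c(y)$, where both $c$ and $y$ may vary. Cells are closed, and $X$ is a cell. For finite $A\subset Y$ and $w\in\mathbb R^A$ we write $X(w)=\bigcap_{y\in A}X^{w_y}(y)$. We abbreviate $T\setminus\{t\}$ to $T-t$ and $T\cup\{y\}$ to $T+y$.

**Proposition 1.** 1) *If* (ii$_\epsilon$) *holds, then for $y_1,y_2\in Y$ there is a point $y_1*y_2\in Y$ with*
$$g(x,y_1*y_2)\le M(g(x,y_1),g(x,y_2))\quad\text{for all }x\in X.$$

2) *Assume* (i). *Let $C$ be a cell and let $K\subset Y$ be finite and nonempty. Suppose that for each $y\in K$ we have $g(\cdot,y)\ge c_y$ on $C$, with strict inequality at some point of $C$. Then there is a point of $C$ at which all these inequalities are strict.*

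*Proof.* 1) By (1) and (2), $g(x,y_0)\le M(f(x,y_1),g(x,y_2))$. Since $f\le g$, we may take $y_1*y_2=y_0$.

2) Let $A$ be a finite set containing $K$ and the points of $Y$ used to define $C$. Given $x_1,x_2\in C$, let $x'$ maximize the usc function
$$x\mapsto\sum_{y\in A}f(x,y)\wedge g(x_1,y)$$
on $X$. If $f(x',y)<g(x_1,y)$ for some $y\in A$, then (i), applied to $x',x_1$, gives a point at which this term is larger and no term is smaller. Hence $f(x',\cdot)\ge g(x_1,\cdot)$ on $A$.

Now apply (i) to $x',x_2$ to obtain $x_0$. Since $g\ge f$, we have $x_0\in C$. Let $y\in K$ satisfy $g(x_1,y)>c_y$ or $g(x_2,y)>c_y$. The numbers $f(x',y)$ and $g(x_2,y)$ are at least $c_y$, and either they both exceed $c_y$ or they are different. In both cases $g(x_0,y)>c_y$. The assertion follows by induction on $\operatorname{Card}K$. ■

For $D\subset X$ and $r\in\mathbb R$, define
$$\phi^r_D(y)=\sup\big(\{0\}\cup\{g(x,y)-r:x\in D\}\big).$$
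This number is finite. Under (ii$_\epsilon$), the properties of $M$ give

$$\phi_D^r(y_1*y_2)\le M(\phi_D^r(y_1),\phi_D^r(y_2)).\tag{3}$$

Kindler [6] observed that conditions like (i) act as a substitute for connectedness. We need the corresponding substitute for the nerve theorem for convex sets. Our simplicial complexes contain the empty simplex, and *acyclic* means that reduced homology over $\mathbb Z_2$ vanishes.

**Proposition 2.** *Assume* (i). *Let $S\subset Y$ be finite, and let $C$ be a nonempty cell contained in $\bigcup_{y\in S}X^r(y)$. Then the nerve*
$$N=\{\sigma\subset S:C\cap X^r(\sigma)\ne\emptyset\}$$
*is acyclic. In particular, if $t\in T\subset S$ and all proper subsets of $T$ belong to $N$, then $T-t$ is not a maximal element of $N$.*

*Proof.* We may assume that $C=X(w^0)$, where $w^0\in\mathbb R^A$ and $A\supset S$. Indeed, adding constraints at sufficiently low levels does not change $N$.

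For $w\ge w^0$ with $X(w)\ne\emptyset$, let $N(w)$ be the nerve of $X(w)$. Suppose that the set of those $w$ for which $N(w)$ is not acyclic is nonempty. This set is bounded above. If $\bar w$ is the supremum of a chain in it, compactness shows that $X(\bar w)\neq\emptyset$ and that $N(\bar w)$ is the intersection of the nerves along the chain. As $S$ is finite, $N(\bar w)$ equals one of them. By Zorn's lemma the set has a maximal element $w$.

If some $x$ satisfies $g(x,y)=w_y$ for all $y\in A$, then $w_y\ge r$ for some $y\in S$. In this case $N(w)$ is a cone with vertex $y$, a contradiction. So at every point of $X(w)$ some inequality $g(\cdot,y)\ge w_y$ is strict. Let $I$ be the set of $y\in A$ for which this happens somewhere on $X(w)$.

For $\emptyset\ne K\subset I$, let $N_K$ consist of those $\sigma\subset S$ for which some $x\in X(w)\cap X^r(\sigma)$ satisfies $g(x,y)>w_y$ for all $y\in K$. Then
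$$N(w)=\bigcup_{y\in I}N_{\{y\}},\qquad \emptyset\in N_K=\bigcap_{y\in K}N_{\{y\}},$$
the second assertion by Proposition 1. For small $\eta>0$ we have $N_K=N(w+\eta\mathbf 1_K)$, which is acyclic by the maximality of $w$. By the Mayer–Vietoris sequence and induction, a finite union of complexes is acyclic if all intersections of one or more of them are acyclic. Thus $N(w)$ is acyclic, again a contradiction.

For the last assertion, the sum of the simplices $T-t$, $t\in T$, is a reduced cycle of $N$. It is therefore a boundary, so each of them is a proper face of a simplex of $N$. ■

Minimal families of convex sets with empty intersection are called critical; see [9] for their geometry. The next proposition shows that critical families of level sets are rigid when they all have the same union.

**Proposition 3.** *Assume* (i). *Let $r\in\mathbb R$, $n\ge2$ and $Z\subset Y$, and suppose that $X^r(A)\ne\emptyset$ whenever $A\subset Z$ and $\operatorname{Card}A<n$. Call $T\subset Z$ critical if $\operatorname{Card}T=n$ and $X^r(T)=\emptyset$. Suppose that*

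$$X^r(y)\subset\bigcup_{t\in T}X^r(t)\quad\text{for every }y\in Z\text{ and every critical }T.\tag{4}$$

*Let $S=\{s_1,\dots,s_n\}$ be critical, and put $Z_j=\{y\in Z:S-s_j+y\text{ is critical}\}$. Then:*

1) *the sets $Z_1,\dots,Z_n$ partition $Z$;*

2) *$\{y_1,\dots,y_n\}$ is critical whenever $y_j\in Z_j$ for all $j$;*

3) *if $y\in Z_i$, $y'\in Z_j$, $y''\in Z$ and $X^r(y'')\subset X^r(y)\cup X^r(y')$, then $y''\in Z_i\cup Z_j$.*

*Proof. Step 1. If $T$ is critical and $y\in Z$, then $T-t+y$ is critical for exactly one $t\in T$.* We then say that $y$ *replaces* $t$ in $T$.

By (4) and Proposition 2, the nerve of $X^r(y)$ with respect to $T$ is acyclic. It therefore has the same Euler characteristic as the full simplex on $T$. It contains all subsets with at most $n-2$ elements and omits $T$. So it omits exactly one subset with $n-1$ elements. This proves Step 1 and assertion 1).

Say that a cell *spans* a critical set $T$ if it meets $X^r(T-t)$ for every $t\in T$.

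*Step 2. If $y$ replaces $t$ in $T$, then $T$ and $T'=T-t+y$ are spanned by the same cells.*

Let $C$ span $T$. The cell $C\cap X^r(t)$ is nonempty, and by (4) it is covered by the level sets of the points of $T'$. Its nerve contains all proper subsets of $T-t$, but not $T-t$ itself. For $t'\in T-t$, Proposition 2 shows that $T-t-t'$ is not maximal, so the nerve contains $T-t-t'+y=T'-t'$. Since also $T'-y=T-t$, the cell $C$ spans $T'$. The converse follows because $t$ replaces $y$ in $T'$.

*Step 3. If $a'$ replaces $a$ and $b'$ replaces $b$ in $T$, where $a\ne b$, then $b'$ replaces $b$ in $T_1=T-a+a'$.*

This is clear if $a'=a$ or $b'=b$. Otherwise, suppose that $b'$ replaces $c\ne b$ in $T_1$. Then $c\ne a'$, because $T-a+b'$ is not critical. Thus $c\in T-a-b$. With $G=T\setminus\{a,b,c\}$, the following four sets are critical:
$$T=G\cup\{a,b,c\},\quad T_1=G\cup\{a',b,c\},\quad T_2=G\cup\{a',b,b'\},\quad T_3=G\cup\{a,b',c\}.$$
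By Step 2 they are spanned by the same cells. Put $A=T+a'$. By compactness and Zorn's lemma, there is a maximal $w\in\mathbb R^A$ such that $X(w)$ spans them.

Let $T'$ be $T$ or $T_2$, and let $y\in T'\cap A$. The set $X(w)\cap X^r(T'-y)$ is nonempty, and each of its points $x$ satisfies $w_y\le g(x,y)<r$. If $w_y$ is raised to $g(x,y)$, the resulting cell still spans $T'$, because the other sets $X^r(T'-t)$ lie in $X^r(y)$. By maximality, $g(x,y)=w_y$.

It follows that $w_y<r$ for all $y\in A$. Put
$$O=\{x\in X:g(x,y)>w_y\text{ for all }y\in A\}.$$
Taking $(T',y)=(T,c)$, $(T,a)$ and $(T_2,a')$ above, we obtain

$$O\cap X^r(b)\cap X^r(G+z)=\emptyset\quad\text{for }z\in\{a,c,b'\}.\tag{5}$$

Now let $d\in G+c$. Since $X(w)$ spans $T$ and $T_1$, the cell $X(w)\cap X^r(T-a-d)$ meets each of $X^r(a)$, $X^r(d)$ and $X^r(a')$. Hence it meets $X^r(y)$ for every $y\in A$. By Proposition 1 it contains a point $x_d\in O$.

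Choose $\eta>0$ so small that the cell
$$C=X(w+\eta\mathbf 1_A)\cap X^r(b)\subset O$$
contains all the points $x_d$. By (4), $C$ is covered by the level sets of the points of $T_3$. The points $x_d$ show that its nerve contains all proper subsets of $G+c$. By Proposition 2, $G$ is not maximal in this nerve. This contradicts (5).

*Step 4.* Let $y_j\in Z_j$ for all $j$, and put $S_k=\{y_1,\dots,y_k,s_{k+1},\dots,s_n\}$. By Step 3 and induction on $k$, the set $S_k$ is critical and $y_j$ replaces $s_j$ in $S_k$ for all $j>k$. This proves 2).

In 3), if $i=j$, then $X^r(S-s_i)$ misses $X^r(y'')$, so $y''\in Z_i$. If $i\ne j$ and $y''\notin Z_i\cup Z_j$, then by 2) some critical set $T$ contains $y,y',y''$. The cell $X^r(T-y-y')$ is covered by $X^r(y)$ and $X^r(y')$. It meets both sets but not their intersection, which contradicts Proposition 2. ■

**Lemma.** *Let $K_1,\dots,K_n$ be nonempty subsets of $[0,\infty)^n$ such that $u_j=0$ for $u\in K_j$. Suppose that for all $i,j$, all $u\in K_i$ and all $v\in K_j$ there is $z\in K_i\cup K_j$ with*

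$$z_k\le M(u_k,v_k)\qquad(k=1,\dots,n).\tag{6}$$

*Then*
$$\inf\Big\{\max_k u_k:u\in K_1\cup\dots\cup K_n\Big\}\le2\epsilon .$$
*If $n=2$, this infimum is at most $\epsilon$.*

*Proof.* Put $m_{ij}=\inf\{u_j:u\in K_i\}$, and write $i\to j$ if $m_{ij}\le\epsilon$. We first show that

$$i\to j\ \text{ or }\ j\to i\qquad\text{for all }i,j.\tag{7}$$

Take $u\in K_i$ with $u_j<m_{ij}+\delta$ and $v\in K_j$ with $v_i<m_{ji}+\delta$. Let $z$ satisfy (6). By symmetry we may assume that $z\in K_i$. Then
$$m_{ij}\le z_j\le M(u_j,0)\le\max\{u_j-\delta,\epsilon\},$$
which forces $m_{ij}\le\epsilon$. This proves (7) and the assertion for $n=2$.

We continue by induction on $n$, the case $n=1$ being trivial. Decreasing $\delta$ can only increase $M$. It is therefore enough to bound the infimum by $2\epsilon+\delta$.

Call $w\in\mathbb R^n$ *admissible* if each $K_j$ contains a vector $u\le w$. Choose an admissible $w$ whose coordinate sum exceeds the infimum of such sums by less than $\delta$. Replace each $K_j$ by $\{u\in K_j:u\le w\}$. The hypotheses are preserved, so (7) holds for the relation $\to$ defined by the new sets. Lowering $w_a$ by $\delta$ destroys admissibility. Hence for each $a$ there is an index $\pi(a)$ with

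$$u_a>w_a-\delta\quad\text{for all }u\in K_{\pi(a)}.\tag{8}$$

Suppose that $w_a>2\epsilon+\delta$ for every $a$. We claim that

$$\pi(a)\to b\ \text{ and }\ \pi(b)\to a\ \text{ never hold together, even for }a=b.\tag{9}$$

Otherwise there are $u\in K_{\pi(a)}$ with $u_b\le w_b-\epsilon-\delta$ and $v\in K_{\pi(b)}$ with $v_a\le w_a-\epsilon-\delta$. The vector $z$ in (6) then satisfies both $z_a\le w_a-\delta$ and $z_b\le w_b-\delta$. By (8) it lies in neither $K_{\pi(a)}$ nor $K_{\pi(b)}$, which is impossible.

Let $J$ be the set of elements of a cycle of $\pi$, and put $q=\operatorname{Card}J$. By (7), at least $q(q+1)/2$ pairs $(i,b)\in J^2$ satisfy $i\to b$. By (9), at most $q(q-1)/2$ pairs $(a,b)\in J^2$ satisfy $\pi(a)\to b$. These two counts are equal, since $\pi$ permutes $J$. This is a contradiction.

Thus $w_a\le2\epsilon+\delta$ for some $a$, and every remaining vector has $u_a\le2\epsilon+\delta$. Discard $K_a$, delete the $a$th coordinate, and apply the induction hypothesis to the other $n-1$ sets. ■

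*Proof of Theorem 1.* Fix $r>\sup_x\inf_y g(x,y)$. We must show that

$$\inf_{y\in Y}\sup_{x\in X}g(x,y)\le r+2\epsilon.\tag{10}$$

By compactness, $X^r(A)=\emptyset$ for some finite $A\subset Y$.

*Case* (a). For nonempty finite $A\subset Y$, put $v(A)=\max_{x}\min_{y\in A}g(x,y)$. Let $n$ be the least cardinality of a set with $v(A)\le r$. If $n=1$, then (10) holds, so let $n\ge2$.

By lower semicontinuity,
$$Q=\{(y_1,\dots,y_n)\in Y^n:\min_j g(x,y_j)\le r\text{ for all }x\in X\}$$
is a nonempty closed subset of the compact space $Y^n$. For $q=(y_1,\dots,y_n)\in Q$, put $h_q=\max_j g(\cdot,y_j)$. The sets $\{q'\in Q:h_{q'}\le h_q\}$ are closed. By Zorn's lemma, some $(s_1,\dots,s_n)\in Q$ gives a function $h$ that is minimal among the $h_q$. Put
$$S=\{s_1,\dots,s_n\},\qquad Z=\{y:g(\cdot,y)\le h\},\qquad Z_j=\{y\in Z:v(S-s_j+y)\le r\}.$$
Then $s_j\in Z_j$, and $Z$ is closed under $*$. By minimality, every $n$-element set $T\subset Z$ with $v(T)\le r$ satisfies $\max_{t\in T}g(\cdot,t)=h$.

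Let $Z'$ be finite with $S\subset Z'\subset Z$. Choose $r'>r$ so close to $r$ that, for nonempty $A\subset Z'$, we have $X^{r'}(A)=\emptyset$ if and only if $v(A)\le r$. Then Proposition 3 applies to $Z'$ and $r'$. Since $Z'$ is arbitrary, we conclude that

$$v(\{y_1,\dots,y_n\})\le r\quad\text{if }y_j\in Z_j\text{ for all }j,\tag{11}$$

$$y*y'\in Z_i\cup Z_j\quad\text{if }y\in Z_i,\ y'\in Z_j.\tag{12}$$

By (11), the sets
$$D_j=\{x\in X:g(x,y)\le r\text{ for all }y\in Z_j\}$$
cover $X$. Put $\Phi(y)=(\phi^r_{D_1}(y),\dots,\phi^r_{D_n}(y))$. By (3) and (12), the sets $K_j=\Phi(Z_j)$ satisfy the hypotheses of the Lemma. Since $\sup_x g(x,y)\le r+\max_j\phi^r_{D_j}(y)$, inequality (10) follows.

*Case* (b). We may assume that all the compact convex sets $X^r(y)$ are nonempty. Choose $y_1,\dots,y_m$ with $\bigcap_j X^r(y_j)=\emptyset$. Separate the product of these $m$ sets strictly from the diagonal. After subtracting constants and rescaling, this gives continuous affine functions $\ell_j$ with
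$$\ell_j\ge0\ \text{ on }X^r(y_j),\qquad \frac1m\sum_j\ell_j=-1 .$$
For $p$ in the standard simplex $\Delta\subset\mathbb R^m$, write $\ell_p=\sum_j p_j\ell_j$. Put
$$P=\{(p,y)\in\Delta\times Y:\ \ell_p\ge0\text{ on }X^r(y),\ \ g(\cdot,y)\le\max_j g(\cdot,y_j)\}.$$

If $(p,y),(p',y')\in P$, then $\ell_p\vee\ell_{p'}\ge0$ on $X^r(y*y')$. The image of this set under $(\ell_p,\ell_{p'})$ is convex and misses the open negative quadrant. Separation in $\mathbb R^2$ gives

$$(p'',y*y')\in P\quad\text{for some }p''\in[p,p'].\tag{13}$$

Let $\Lambda$ be the closure of the projection of $P$ to $\Delta$. It contains the vertices of $\Delta$. Write the centre of $\Delta$ as a convex combination $\sum_{k=1}^n\alpha_kp^k$ of distinct points of $\Lambda$, with all $\alpha_k>0$, so that $\sum_k\alpha_k\|p^k\|_2^2$ is as small as possible. The minimum exists because the convex hull of $\{(p,\|p\|_2^2):p\in\Lambda\}$ is compact. Then

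$$\Lambda\cap[p^i,p^j]=\{p^i,p^j\}\quad\text{for all }i,j.\tag{14}$$

Otherwise we could move some mass from $p^i$ and $p^j$ to a point between them, keeping the barycentre and lowering the sum.

Since $\sum_k\alpha_k\ell_{p^k}=-1$, the sets $D_k=\{x\in X:\ell_{p^k}(x)\le-1\}$ cover $X$. Define $\Phi$ from them as in case (a). Let $K$ be the closure of the bounded set $\{(p,\Phi(y)):(p,y)\in P\}$, and put $K_k=\{u:(p^k,u)\in K\}$. By compactness each $K_k$ is nonempty.

If $(p,y)\in P$ and $p$ is close enough to $p^k$, then $\ell_p<0$ on $D_k$, and so $\phi^r_{D_k}(y)=0$. Hence $u_k=0$ for $u\in K_k$.

Given $u\in K_i$ and $v\in K_j$, take sequences in $P$ whose images converge to $(p^i,u)$ and $(p^j,v)$. Combine them by (13) and pass to a subsequence with convergent images. By (3), (14) and the continuity of $M$, the limit yields $z\in K_i\cup K_j$ satisfying (6). So the Lemma applies. Every point of every $K_k$ is a limit of vectors $\Phi(y)$, and (10) follows. ■

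*Proof of Theorem 2.* 1) Let $Y=\mathbb Z/3\mathbb Z$, and define $d(j,k)\in\{0,1,2\}$ by $d(j,k)\equiv k-j \pmod 3$. Take $0<c<\epsilon$ and $0<\rho<1$, and put
$$X=\Big\{x\in[0,3]^Y:\sum_kx_k=3\Big\},\qquad f(x,j)=c\min_{k\in Y}\{2\rho^{x_k}+d(j,k)\}.$$
Each $f(\cdot,j)$ is continuous and quasiconcave, so (b) holds.

At the midpoint of two points of $X$, the function $2\rho^{x_k}$ equals the geometric mean of its values at those points. For $2\rho^3\le a\le b\le2$,
$$\sqrt{ab}=a+\frac{\sqrt a}{\sqrt a+\sqrt b}\,(b-a)\ge a+\frac{\rho^2}{2}(b-a).$$
The mean $s(a\vee b)+(1-s)(a\wedge b)$ is nondecreasing and commutes with adding constants and with positive scaling. Hence midpoints satisfy (A1) with $s=\rho^2/2$. In particular, (i) and (a) hold.

For $y_1=y_2$ take $y_0=y_1$. Any other pair has the form $\{j,j+1\}$, and we take $y_0=j$. Then (1) is trivial. Since $d(j,k)\le d(j+1,k)+1$, we have $f(x,j)\le f(x,j+1)+c$. So if these two values differ by at least $\epsilon$, then $f(x,j)$ is the smaller, and (2) holds with $\delta=\epsilon$.

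Every $x\in X$ has a coordinate $x_k\ge1$, and then $f(x,k)\le2c\rho$. On the other hand, $f(x,j)=2c$ at the vertex with $x_{j+2}=3$. Therefore
$$\Gamma(f,f)\ge2c(1-\rho),$$
which exceeds $L$ when $c$ is close to $\epsilon$ and $\rho$ is small.

2) We use the familiar logarithmic loss for approximately convex functions; compare [3]. We may assume that $\theta<\epsilon$. Let $n\ge2$ and $R=\theta\log_2(2n)$, and put
$$X=\Big\{x\in[-R,R]^n:\sum_kx_k=0\Big\},\qquad Y=\Big\{y\in\big[\tfrac1{2n},1\big]^n:\sum_ky_k=1\Big\},$$
$$f(x,y)=\min_k\{x_k-\theta\log_2y_k\}.$$
This function is continuous, and it is concave in $x$. So (a), (b) and (A1) hold. Moreover,
$$f\big(x,\tfrac12(y+y')\big)\le[f(x,y)\wedge f(x,y')]+\theta .$$
This gives (1) up to $\theta$, and (2) with $\delta=\epsilon-\theta$.

Given $x$, choose $k$ with $x_k\le0$ and $y\in Y$ with $y_k\ge1/2$. Then $f(x,y)\le\theta$. Given $y$, the numbers $\beta_k=-\theta\log_2y_k\in[0,R]$ have mean $\bar\beta\ge\theta\log_2n$. The point with coordinates $x_k=\bar\beta-\beta_k$ lies in $X$ and satisfies $f(x,y)=\bar\beta$. Hence $\Gamma(f,f)\ge\theta(\log_2n-1)$, which exceeds $L$ for large $n$. ■

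*Proof of Theorem 3.* Let $\gamma>0$, and let $C$ be a cell with $C\cap X^r(y_1)\cap X^r(y_2)=\emptyset$. We claim that

$$C\cap X^{r+\epsilon+\gamma}(y)=\emptyset\quad\text{for some }y\in Y.\tag{15}$$

Put $D_1=C\cap X^r(y_2)$ and $D_2=C\cap X^r(y_1)$, and let
$$Z=\{y:g(\cdot,y)\le g(\cdot,y_1)\vee g(\cdot,y_2)\},\qquad Z_j=\{y\in Z:X^r(y)\cap D_j=\emptyset\}.$$
Then $y_j\in Z_j$, and each of $Z,Z_1,Z_2$ is closed under $*$. Proposition 2, applied to those cells $C\cap X^r(y)$, $y\in Z$, that are nonempty, gives $Z=Z_1\cup Z_2$. By (3) and the case $n=2$ of the Lemma, some $y\in Z$ satisfies $g(\cdot,y)<r+\epsilon+\gamma$ on $D_1\cup D_2$. On the rest of $C$ we have $g(\cdot,y)<r$. This proves (15).

Now let $r>\sup_x\min_{y\in E}g(x,y)$ and $k=\lceil\log_2\operatorname{Card}E\rceil$. Allowing repetitions, we have $2^k$ level sets at level $r$ with empty intersection. Group them in pairs, and apply (15) to one pair after another, taking for $C$ the intersection of all the other current sets. This leaves $2^{k-1}$ level sets at level $r+\epsilon+\gamma$ with empty intersection. After $k$ rounds we obtain a point $y$ with $X^{r+k(\epsilon+\gamma)}(y)=\emptyset$. Since $r$ and $\gamma$ were arbitrary, the theorem follows. ■

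**Remark** 1) The function $f$ enters the upper bounds only through Proposition 1. This explains the observation in [4, Remark 1] that Theorem B yields a minimax equality for $g$.

2) The constant $2$ is that of Landau's theorem [8], which says that every finite tournament has a vertex from which each other vertex can be reached in at most two steps. In fact Landau's theorem is a special case of Theorem 1. Given a tournament on $Y$, let $d(j,k)$ be the directed distance from $j$ to $k$, truncated at $3$. On the simplex $\{x\ge0:\sum_kx_k=\operatorname{Card}Y\}$ put
$$f(x,j)=g(x,j)=\min_k\{3\rho^{x_k}+d(j,k)\}.$$
As in the proof of Theorem 2, (ii$_\epsilon$) holds for every $\epsilon>1$, and the gap is at least $\min_j\max_kd(j,k)-3\rho$. Letting $\epsilon\to1$ and $\rho\to0$ gives $\min_j\max_kd(j,k)\le2$.

3) In case (a), compactness and lower semicontinuity on $Y$ are used only to obtain the minimal function $h$. We have not decided whether (i) and (ii$_\epsilon$) alone imply $\Gamma(f,g)\le2\epsilon$ for an arbitrary set $Y$. By Theorem 2, no smaller constant is possible there. By Theorem 3, the loss is at most $2\epsilon$ for sets $E$ with at most four elements.

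## References

1. Y. Afek, E. Gafni and N. Linial, A king in every two consecutive tournaments, arXiv:1910.09684.
2. M. Bachir, Some new minimax theorems for generalized convexity, *J. Convex Anal.* **33** (2026), 111-130.
3. E. Casini and P. L. Papini, A counterexample to the infinity version of the Hyers and Ulam stability theorem, *Proc. Amer. Math. Soc.* **118** (1993), 885-890.
4. Cao-Zong Cheng and Bor-Luh Lin, A minimax theorem involving two functions, *Taiwanese J. Math.* **5** (2001), 647-654.
5. F. Forgó and I. Joó, A general nontopological two-function minimax theorem, *Arch. Math.* (Basel) **71** (1998), 376-383.
6. J. Kindler, On a minimax theorem of Terkelsen's, *Arch. Math.* (Basel) **55** (1990), 573-583.
7. J. Kindler, Two-function topological minimax theorems, *J. Math. Anal. Appl.* **225** (1998), 312-325.
8. H. G. Landau, On dominance relations and the structure of animal societies. III, *Bull. Math. Biophys.* **15** (1953), 143-148.
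9. J. Lehel and G. Tóth, On the hollow enclosed by convex sets, arXiv:2105.14306.
10. Bor-Luh Lin and Cao-Zong Cheng, Some topological and mixed minimax theorems, *Acta Math. Hungar.* **90** (2001), 109-118.
11. Bor-Luh Lin and Xiu-Chi Quan, A two functions symmetric nonlinear minimax theorem, *Arch. Math.* (Basel) **57** (1991), 75-79.
12. S. Simons, An upward-downward minimax theorem, *Arch. Math.* (Basel) **55** (1990), 275-279.
13. S. Simons, On Terkelsen's minimax theorem, *Bull. Inst. Math. Acad. Sinica* **18** (1990), 35-39.
14. S. Simons, A flexible minimax theorem, *Acta Math. Hungar.* **63** (1994), 119-132.
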